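# The Approximate Spectral Norm of Decision Trees over an Arbitrary Basis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bellare bounded the spectral norm of a decision tree over an arbitrary basis by a weight computed from the norms of its nodes. The weight is exponential in the number of non-parity nodes on a path, and for the exact norm this is unavoidable. The main uses of the bound, however, need only a pointwise approximation of small norm.

We determine the worst-case norm of such an approximation, up to a constant factor in the exponent, for every tree shape, every assignment of norms to the nodes, and every error $0\le\epsilon\le 1/3$. At $\epsilon=0$ the answer is polynomially related to Bellare's weight. At constant error its exponent can be quadratically smaller. As a consequence, trees with $O(\log^2 n)$ exception rules of bounded norm on each path, interleaved with any number of parity queries, have polynomial approximate norm and are learnable in polynomial time.

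Keywords: spectral norm, decision trees, approximate degree, complex interpolation.

**Contents**

1. Introduction
2. Basics
3. Two Motivating Results
4. The Approximate Norm of Decision Trees
5. Lower Bounds: Trees of Large Norm
6. Generalization: Other Nodes and Other Norms

Appendix A. Proof of the Facts about Costs

## 1 Introduction

A decision tree that asks simple questions ought to compute a simple function. When simplicity is measured by the spectral norm $L$, the main theorem of Bellare [Be, Theorem 5.3] makes this precise. A tree $T$ with functions $g_v$ at its internal nodes and $h_l$ at its leaves satisfies

$$L(T)\;\le\; w(T)\;=\;\sum_{\text{leaves } l} L(h_l)\prod_{v \text{ above } l}\frac{L(g_v)+1}{2}.$$

For every tree shape there are labelings that attain equality (Proposition 5.1). But learning, sparse representation and pseudorandomness require only that $T$ be pointwise close to a function of small norm. We therefore study $L_\epsilon(T)$, the least norm of a function that is everywhere within $\epsilon$ of $T$. Bellare's theorem settles the case $\epsilon=0$. This paper settles all $\epsilon\le 1/3$.

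THE RESULT. Give node $v$ the *cost* $c_v=\ln L(g_v)$, and define three quantities.

- $M(T)=\sum_l L(h_l)$. For constant leaves this is the number of leaves.
- $W(T)$ is $0$ for a leaf. If the root has cost $c$ and its subtrees have values $W_0,W_1$, then
$$W(T)=\tfrac12\Big(W_0+W_1+\sqrt{(W_0-W_1)^2+4c^2}\Big).$$
- $K_t(T)$ is the maximum of $\sum_{i=1}^t\big(\sum_{v\in B_i}c_v^2\big)^{1/2}$ over all root-to-leaf paths and all partitions of the internal nodes of the path into $t$ possibly empty classes $B_1,\dots,B_t$.

With $t=\lceil\ln(1/\epsilon)\rceil$ we prove

$$L_\epsilon(T)\;\le\;M(T)\cdot e^{O(W(T)+K_t(T))}.$$

We also prove that, for every shape and every choice of node norms that are powers of two, one labeling has $\ln L_\epsilon(T)=\Theta(\ln M+W+K_t)$ for all $\epsilon\le1/3$. All implied constants in this paper are absolute.

EARLIER WORK. Since [Be], two lines of work have supplied tools that improve on $w(T)$ when $\epsilon>0$. To compare them, take a tree with $m$ constant leaves, nodes of bounded norm, and at most $k$ non-parity nodes on a path.

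The first is the approximation of AND. Buhrman, Cleve, de Wolf and Zalka [BCWZ] found the optimal degree for every error, and Huang and Viola [HV] obtained that degree with small coefficients. This deals with a single leaf. Approximating every leaf to within $\epsilon/m$ gives $L_\epsilon(T)\le m\,e^{O(\sqrt{k\ln(m/\epsilon)})}$.

The second is the quantum evaluation of decision trees, due to Lin and Lin [LL], Beigi and Taghavi [BT], and Cornelissen, Mande and Patro [CMP]. The recursion for $W$, with all costs equal to $1$, is from [CMP]. Turning such an algorithm into a polynomial [BBCMW] and counting monomials charges for the parity nodes and loses a factor $\log m$ in the exponent. For general quantum algorithms a logarithmic loss is necessary [CCMP], although Aaronson and Ambainis [AA] avoided the analogous loss for set disjointness.

These are the best general bounds we know how to extract from the literature, and neither is tight. In §4.2 we describe trees for which the weight is $n^{\Theta(\log n)}$, the better of these two bounds is $n^{O(\sqrt{\log n})}$, and ours is $n^{O(1)}$.

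THIS PAPER. After the basics, §3 recalls why the approximate norm suffices for applications. The upper bound and its consequences are in §4, and the matching lower bound is in §5. In §6 we relax the assumption on the nodes and change the norm.

WHAT'S NEW. To our knowledge the following are new.

- The upper bound for arbitrary trees, norms and errors (Theorem 4.6). The error enters only through the additive term $K_t$, which concerns a single path.
- Its optimality for each individual shape and assignment of norms (Theorem 5.3).
- An extension to nodes that have only small *approximate* norm (Theorem 6.1).
- The $\epsilon$-approximate degree of every read-once decision tree with variables at its leaves, up to a constant factor (Corollary 6.3).

LIMITS AND DEBTS. Our bounds are optimal for pointwise approximation. On average over uniform inputs, special bases can do better: for long paths of ANDs and ORs of variables, the bounds of Mansour [Ma] and Tal [Ta] are stronger, and Gheorghiu [Gh] learns DNFs without a global approximation. Those methods rest on random restrictions and do not apply to an arbitrary basis.

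Our upper bound uses the complex method of interpolation [Ca]. Its accounting of costs was suggested by variable-time quantum search [Am] and by transducers [BJY]. The partition norm in $K_t$ is Montgomery-Smith's [Mo]. Other debts are recorded where they arise.

## 2 Basics

NOTATION AND CONVENTIONS. Boolean functions have range $\{-1,+1\}$. For $f:\{0,1\}^n\to\mathbf C$ we write $f=\sum_s\widehat f(s)\chi_s$, where the $\chi_s$ are the parity functions, and we set $L(f)=\sum_s|\widehat f(s)|$. Then

$$L(f+g)\le L(f)+L(g),\qquad L(fg)\le L(f)L(g),\qquad L(\operatorname{Re}f)\le L(f).$$

For real $f$, $L_\epsilon(f)$ is the minimum of $L(P)$ over real $P$ with $\max_x|P(x)-f(x)|\le\epsilon$.

A GAP. The following standard fact shows that every cost is either $0$ or at least $\ln 2$.

**Proposition 2.1** *If $g$ is boolean and is not of the form $\pm\chi_s$, then $L(g)\ge2$.*

**Proof:** The function $g/g(0)$ is not a homomorphism, so there are points $0,a,b,a\oplus b$ on which the values of $g$ have product $-1$. For every $s$, the values of $g\chi_s$ on these points also have product $-1$, so they sum to $\pm2$. Summing $1=g^2=\sum_s\widehat g(s)\,g\chi_s$ over the four points gives $4\le2L(g)$. ■

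## 3 Two Motivating Results

LEARNING. Suppose $f$ is boolean and $L_{1/3}(f)\le B$. Sampling terms of the approximation, as in Bruck and Smolensky [BS], writes $f$ as a majority vote of $O(nB^2)$ signed parities. Jackson's algorithm learns such votes in polynomial time. This gives the following extension of the learning theorem of Kushilevitz and Mansour [KM].

**Theorem 3.1** [BS],[Ja] *The boolean functions with $L_{1/3}(f)\le B$ are learnable with membership queries under the uniform distribution, to error $\gamma$ and with confidence $1-\delta$, in time polynomial in $n$, $B$, $1/\gamma$ and $\log(1/\delta)$.*

Thus an approximation of constant error is enough to learn to any inverse polynomial accuracy.

PSEUDORANDOMNESS. A distribution is *$\delta$-biased* if every nonconstant parity has mean at most $\delta$ in absolute value. Replacing $f$ by its approximation shows that the mean of $f$ under such a distribution is within $2\epsilon+\delta L_\epsilon(f)$ of its uniform mean. Here the dependence of $L_\epsilon$ on $\epsilon$ matters.

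## 4 The Approximate Norm of Decision Trees

### 4.1 A General Framework

THE MODEL. As in [Be], every node of a binary tree is labeled by an arbitrary boolean function on $\{0,1\}^n$. Internal labels direct the input to a leaf, whose label gives the output. We write $T_v$ for the subtree at $v$ and also for the function it computes.

COSTS. Let $D(T)$ be the largest total cost of a root-to-leaf path. Since $\sqrt A\le(A+1)/2\le A$ for $A\ge1$,

$$\max\big(M,\,e^{D/2}\big)\;\le\;w(T)\;\le\;Me^{D}.\tag{1}$$

We set $K_\infty=D$. The number $W$ is the larger eigenvalue of $\begin{pmatrix}W_0&c\\c&W_1\end{pmatrix}$, so

$$W\ge\max(W_0,W_1)\qquad\text{and}\qquad(W-W_0)(W-W_1)=c^2.\tag{2}$$

Both $W$ and $K_t$ are monotone in the costs and homogeneous of degree one. For $\theta>0$ put

$$H_\theta(T)=\max_{\text{paths}}\ \sum_{v\text{ on the path}}\min(\theta c_v^2,\,c_v).$$

The following elementary facts are proved in Appendix A.

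**Lemma 4.1** *Suppose every cost is $0$ or at least $\ln2$. Let $a,t$ be positive integers.*

1. *$K_1\le W\le D$, $\ K_t\le\min(D,\sqrt t\,K_1)$, and $K_t\le K_{at}\le aK_t$.*
2. *If $K_t>0$ and $\theta\le t/(2K_t)$, then $H_\theta\le\sqrt2\,K_t$.*
3. *If $K_t\le\beta t$ with $\beta\ge1$, then $D\le5\beta K_t$.*

EXTENSIONS. The plan is to place $T$ in an analytic family of functions that is bounded on one edge of a strip and has small norm on the other.

Fix $0<\theta\le1/2$ and let $\Sigma=\{z:0\le\operatorname{Re}z\le1\}$. A *family* assigns to each $z$ a function $F_z:\{0,1\}^n\to\mathbf C$, in such a way that each map $z\mapsto F_z(x)$ is bounded on $\Sigma$ and analytic in a neighborhood of $\Sigma$.

**Definition 4.2** A family $F$ is a *$(\tau,N)$-extension* of a real function $f$ if

- $F_\theta=e^{-\theta\tau}f$;
- $|F_z(x)|\le1$ for all $x$ when $\operatorname{Re}z=0$;
- $L(F_z)\le N$ when $\operatorname{Re}z=1$.

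Multiplying $F_z$ by $e^{-\sigma z}$ with $\sigma\ge0$ gives a $(\tau+\sigma,N)$-extension. So $\tau$ may always be increased.

USEFUL FACTS. The first lemma turns an extension into an approximation.

**Lemma 4.3** *If $f$ has a $(\tau,N)$-extension and $t>0$, then $L_{e^{-t}}(f)\le Ne^{\tau+t/\theta}$.*

**Proof:** Let

$$k(z)=\frac{2\theta}{z^2-\theta^2}\,\exp\Big(\tau z+\frac t\theta(z-\theta)\Big).$$

The only pole of $k(z)F_z$ in $\Sigma$ is at $\theta$, and the residue there is $f$. Moreover $k(z)F_z$ decays like $|\operatorname{Im}z|^{-2}$ in $\Sigma$. Hence

$$f=\frac1{2\pi}\int_{\mathbf R} k(1+iy)F_{1+iy}\,dy-\frac1{2\pi}\int_{\mathbf R} k(iy)F_{iy}\,dy.$$

Since $|k(iy)|=e^{-t}\,2\theta/(y^2+\theta^2)$, the second term has modulus at most $e^{-t}$ at every $x$. Since

$$|k(1+iy)|\le e^{\tau+t/\theta}\,\frac{2\theta}{y^2+(1-\theta)^2},$$

the first term has norm at most $Ne^{\tau+t/\theta}\,\theta/(1-\theta)\le Ne^{\tau+t/\theta}$. Its real part is the required approximation. ■

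Next we deform a single question. Let $u$ be $\{0,1\}$-valued and let $c>0$. A family $U$ is a *$c$-softening* of $u$ if

- $U_\theta=u$;
- $|U_z(x)-u(x)|\le2\min(3,\,2c|z-\theta|)^3$ for all $x$ when $\operatorname{Re}z=0$;
- $L(U_z)\le14$ when $\operatorname{Re}z=1$.

**Lemma 4.4** *If $\theta c\le1/2$ and $L(u)\le e^c$, then $u$ has a $c$-softening.*

**Proof:** Put $\xi=e^{-c(z-\theta)}$ and $\Xi(z)=1-(1-\xi)^3$, so that $\Xi(\theta)=1$. On $\Sigma$ we have $|\xi|\le e^{1/2}<2$. Therefore

$$|1-\Xi(z)|\le\min(3,\,2c|z-\theta|)^3\qquad(z\in\Sigma).\tag{3}$$

When $\operatorname{Re}z=1$ we have $|\xi|\le\min(1,2e^{-c})$. Therefore

$$|\Xi(z)|=|3\xi-3\xi^2+\xi^3|\le14e^{-c}\qquad(\operatorname{Re}z=1).\tag{4}$$

Take $U_z=\Xi(z)u$. ■

The third lemma is the central step. It allows a node of cost $c$ to charge only $O(\alpha c^2)$ to one child, in return for an additional charge of $O(1/\alpha)$ to the other.

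**Lemma 4.5** *Let $\theta c\le1/2$ and $\alpha\ge2\theta$. Suppose $u$ has a $c$-softening, and $f_i$ has a $(\tau_i,N_i)$-extension for $i=0,1$. Then $(1-u)f_0+uf_1$ has a $(\tau,N)$-extension with*

$$\tau=\max(\tau_0,\ \tau_1+3/\alpha)+312\,\alpha c^2,\qquad N=(1+28\alpha)N_0+14N_1.$$

**Proof:** Define

$$\Phi(z)=\frac{\alpha^2-\theta^2}{(z+\alpha)^2},\qquad\Psi(z)=\frac{z^2-\theta^2}{(z+\alpha)^2}.$$

On the imaginary axis,

$$|\Phi(iy)|+|\Psi(iy)|=\frac{(\alpha^2-\theta^2)+(y^2+\theta^2)}{y^2+\alpha^2}=1.\tag{5}$$

Also $1-\Psi(z)=(2\alpha z+\alpha^2+\theta^2)/(z+\alpha)^2$, and $0<\alpha^2+\theta^2\le2\alpha^2$. So on $\Sigma$,

$$|1-\Psi(z)|\le\frac{2\alpha}{|z+\alpha|},\qquad|\Phi(z)|\le\frac{\alpha}{|z+\alpha|}\le1.\tag{6}$$

Finally, $\Psi(\theta)=0$. Because $\theta/\alpha\le1/2$, we have $\Phi(\theta)=(\alpha-\theta)/(\alpha+\theta)=e^{-\theta\sigma}$ for some $0\le\sigma\le3/\alpha$.

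Let $\tau'=\max(\tau_0,\tau_1+3/\alpha)$. Take a $(\tau',N_0)$-extension $F^0$ of $f_0$, a $(\tau'-\sigma,N_1)$-extension $F^1$ of $f_1$, and a $c$-softening $U$ of $u$. Set

$$G_z=\big[1-U_z\,(1-\Psi(z))\big]F^0_z+U_z\,\Phi(z)F^1_z.$$

Then $G_\theta=e^{-\theta\tau'}[(1-u)f_0+uf_1]$. By (6), $L(G_z)\le N$ when $\operatorname{Re}z=1$.

Now let $z=iy$ and $\rho=|z-\theta|$, and note that $\rho\le|z+\alpha|$. If $U_z$ is replaced by $u$ in the formula for $G_z$, the value at each input is that of $F^0_z$ or of $\Psi F^0_z+\Phi F^1_z$. By (5) it has modulus at most $1$. Estimating the effect of the replacement by (6), we obtain

$$|G_z|\;\le\;1+2\min(3,2c\rho)^3\cdot\frac{3\alpha}{\rho}\;\le\;1+12\alpha c\,\min(9,\,4c^2\rho^2).$$

For $X\ge0$ we have $\min(9,4X)\le13X/(1+X)$. For $X=c^2\rho^2=c^2\theta^2+c^2y^2$ we have

$$\frac X{1+X}\le c\theta+\frac{c^2y^2}{1+c^2y^2}=\operatorname{Re}\zeta(iy),\qquad\text{where }\ \zeta(z)=c\theta+\frac{cz}{1+cz}.$$

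Thus $|G_z|\le\exp(156\,\alpha c\operatorname{Re}\zeta(z))$ on the imaginary axis.

Put $F_z=e^{-156\alpha c\,\zeta(z)}G_z$. This family has modulus at most $1$ on the imaginary axis. Since $\operatorname{Re}\zeta\ge0$ on $\Sigma$, its norm is still at most $N$ when $\operatorname{Re}z=1$. Since $0\le\zeta(\theta)\le2c\theta$, the new factor increases $\tau'$ by at most $312\,\alpha c^2$. ■

MAIN THEOREM. We now apply Lemma 4.5 throughout the tree, using (2) to choose $\alpha$.

**Theorem 4.6** *Let $T$ be a decision tree over an arbitrary basis. Let $0\le\epsilon\le1/3$ and $t=\lceil\ln(1/\epsilon)\rceil$, with $t=\infty$ if $\epsilon=0$. Then*

$$L_\epsilon(T)\le M(T)\cdot e^{O(W(T)+K_t(T))}.$$

**Proof:** If $\epsilon=0$, use Bellare's theorem and (1). If $K_t<t<\infty$, then $D\le5K_t$ by Lemma 4.1(3), and the same argument applies. So assume $t\le K_t$, and let $\theta=t/(2K_t)\le1/2$.

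Write $V_v=W(T_v)+H_\theta(T_v)$ and $C=624$. We show by induction that

$$T_v\ \text{ has a }\ \big(CV_v,\ M(T_v)\,e^{CV_v}\big)\text{-extension.}\tag{7}$$

At a leaf, take $F_z$ to be the label of the leaf.

Let $v$ be an internal node of cost $c$. Number its children $0$ and $1$ so that $W_0\ge W_1$. Let $u=(1\pm g_v)/2$ be the indicator of going to child $1$. Both $u$ and $1-u$ have norm at most $e^c$. Put

$$a=W(T_v)-W_0,\qquad b=W(T_v)-W_1,\qquad h=\min(\theta c^2,c).$$

By (2), $ab=c^2$ and $0\le a\le c\le b$. By the definition of $H_\theta$,

$$V_v\ge V_0+a+h,\qquad V_v\ge V_1+b+h.$$

*Case 1: $c=0$ or $\theta c>1/2$.* Here $c\le2h$. Increase the parameter $\tau$ of both children's extensions to $CV_v$, and take $F=(1-u)F^0+uF^1$. On the imaginary axis it has modulus at most $1$. On $\operatorname{Re}z=1$ its norm is at most $e^c(N_0+N_1)\le M(T_v)e^{CV_v}$.

*Case 2: $c\ge\ln2$ and $\theta c\le1/2$.* Here $h=\theta c^2$. Apply Lemmas 4.4 and 4.5 with $\alpha=1/b+2\theta$. Then

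$$\alpha c^2=a+2h,\qquad 3/\alpha\le3b.$$

The resulting $\tau$ is at most

$$\max(CV_0,\ CV_1+3b)+312a+624h\;\le\;CV_v.$$

Since $c\ge\ln2$, we have $\alpha\le3(a+2h)$. Hence $1+28\alpha\le e^{C(a+h)}$. Also $14\le e^{Cb}$, because $b\ge\ln2$. The resulting $N$ is therefore at most $(M(T_0)+M(T_1))e^{CV_v}$. This proves (7).

At the root, Lemma 4.3 gives

$$L_\epsilon(T)\le M(T)\exp\big(2C(W+H_\theta)+t/\theta\big).\tag{8}$$

Here $t/\theta=2K_t$, and $H_\theta\le\sqrt2K_t$ by Lemma 4.1(2). ■

By (1) and Lemma 4.1(1), the bound is always at most $w(T)^{O(1)}$. It is also at most $M\,e^{O(W\sqrt{\ln(1/\epsilon)})}$.

### 4.2 Some Applications: Trees of Small Approximate Norm

ESTIMATING $W$. Suppose numbers $\varphi_v\ge0$ are attached to the nodes, and at each internal node $v$ with children $0,1$,

$$\varphi_v\ge\max(\varphi_0,\varphi_1)\qquad\text{and}\qquad(\varphi_v-\varphi_0)(\varphi_v-\varphi_1)\ge c_v^2.\tag{9}$$

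Then $\varphi_v$ is at least the larger eigenvalue of $\begin{pmatrix}\varphi_0&c_v\\c_v&\varphi_1\end{pmatrix}$. By induction, $W(T_v)\le\varphi_v$.

In this subsection the internal nodes have norm at most $A\ge2$, and each path has at most $k$ non-parity nodes. In particular $K_t\le\sqrt{kt}\,\ln A$.

TREES WITH FEW EXCEPTIONS. At each non-parity node, call one outgoing edge *ordinary* and the other *exceptional*.

**Corollary 4.7** *If every path has at most $r$ exceptional edges, where $1\le r\le k$, then*

$$L_\epsilon(T)\le M(T)\cdot A^{O\left(\sqrt{k\,(r+\ln(1/\epsilon))}\right)}.$$

**Proof:** We use the weighting behind the query bounds of [LL] and [BT]. Give ordinary edges length $\sqrt{r/k}\,\ln A$ and exceptional edges length $\sqrt{k/r}\,\ln A$. Edges leaving parity nodes have length $0$. Let $\varphi_v$ be the length of the longest path down from $v$. Then (9) holds, so $W\le2\sqrt{kr}\,\ln A$. ■

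Parities have norm $1$, and an AND or OR of any number of parities has norm at most $3$. Combining the corollary with Theorem 3.1 gives the following.

**Corollary 4.8** *Consider trees of polynomial size, with leaves of polynomial norm, over any basis of bounded norm; for instance, parities together with ANDs and ORs of parities. If $kr=O(\log^2n)$, these trees have $L_{1/3}(T)\le n^{O(1)}$. They are learnable in polynomial time with membership queries under the uniform distribution.*

Corollary 5.6 of [Be] requires $k=O(\log n)$, which is the case $r=k$.

For an example at the other extreme, take a complete parity tree of depth $\log n$. On every edge insert $\log n$ non-parity nodes of bounded norm, each with an exceptional edge leading to a leaf. Then $k=\log^2n$ and $r=1$. The weight is $n^{\Theta(\log n)}$, and by Proposition 5.1 the exact norm can be that large. The leaf-by-leaf bound of §1 is $n^{O(\sqrt{\log n})}$. Our bound is polynomial.

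ARBITRARY SHAPES. Even with no assumption on the shape, the theorem improves on the leaf-by-leaf bound when $k$ is much larger than $\ln m$.

**Corollary 4.9** *Let $T$ have $m\ge2$ leaves, and let $R=2+k/\ln m$. Then*

$$L_\epsilon(T)\le M(T)\cdot A^{O\left(\ln m\,\sqrt{R/\ln R}\;+\;\sqrt{k\ln(1/\epsilon)}\right)}.$$

**Proof:** Let $m_v$ be the number of leaves of $T_v$, and let $k_v$ be the largest number of non-parity nodes on one of its paths. Put

$$\mu=\sqrt{2/(R\ln R)},\qquad\varphi_v=\mu\ln A\cdot(R\ln m_v+k_v).$$

Consider a non-parity node whose smaller child holds a fraction $p\le1/2$ of its leaves. The product in (9) is at least

$$\mu^2\ln^2\!A\cdot(R\ln(1/p)+1)(Rp+1).$$

If $p\le R^{-1/2}$, the last two factors multiply to at least $\frac12R\ln R$. Otherwise they multiply to at least $R^{3/2}\ln2\ge\frac12R\ln R$. So (9) holds, and $W\le2\mu R\ln m\ln A$. ■

## 5 Lower Bounds: Trees of Large Norm

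### 5.1 The Extremal Labeling

Fix a tree shape with $m\ge2$ leaves, and an integer $k_v\ge0$ for each internal node. Give every node its own block of variables. Label each leaf by $(-1)^{x_0}$, and label the internal node $v$ by

$$g_v=(-1)^{x_0+x_1x_2+\dots+x_{2k_v-1}x_{2k_v}}.$$

Apart from the factor $(-1)^{x_0}$, this is the inner product function of [Be, §6.2]. It has mean zero and $4^{k_v}$ nonzero Fourier coefficients, each of modulus $2^{-k_v}$. So its norm is $2^{k_v}$.

Call the resulting tree $T^*$. Note that $M(T^*)=m$. Rounding a norm down to a power of two changes the cost by a factor of at most $2$, so these norms lose no generality.

**Proposition 5.1** $L(T^*)=w(T^*)$.

**Proof:** Write $T^*=\frac12(T_0+T_1)\pm\frac12g\,(T_1-T_0)$. By induction, $T_0$, $T_1$ and $g$ have mean zero, and they depend on disjoint sets of variables. So $T_0,T_1,gT_0,gT_1$ have disjoint spectra, and $L(gT_i)=L(g)L(T_i)$. Hence $L(T^*)=\frac12(L(g)+1)(L(T_0)+L(T_1))$. ■

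REDUCTION TO A POLYNOMIAL. Introduce a variable $y_v\in\{-1,+1\}$ for every node, including the leaves. Let $f(y)$ be the output of the tree when the labels take the values $y$. We call $f$ the *read-once tree* of this shape.

Give the leaves cost $0$, and put $c(S)=\sum_{v\in S}c_v$. For a multilinear polynomial $p=\sum_Sp_S\prod_{v\in S}y_v$ define

$$\mathcal N(p)=\sum_S|p_S|\,e^{c(S)}.$$

The next lemma is a weighted form of the usual passage from degree to norm [KP],[Sh1].

**Lemma 5.2** *$L_\epsilon(T^*)$ is the minimum of $\mathcal N(p)$ over all real $p$ with $\max_y|p(y)-f(y)|\le\epsilon$.*

**Proof:** Substituting the labels into such a $p$ gives an approximation to $T^*$ of norm at most $\mathcal N(p)$.

Conversely, let $P$ approximate $T^*$. On a uniform input the labels are independent uniform signs. Let $p(y)$ be the mean of $P$ conditioned on their taking the values $y$. Then $|p-f|\le\epsilon$.

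The coefficient $p_S$ is the inner product of $P$ with the product of the labels in $S$. The nonzero Fourier coefficients of that product have modulus $e^{-c(S)}$, and they lie on sets that meet exactly the blocks in $S$. So $|p_S|e^{c(S)}$ is at most the sum of $|\widehat P(s)|$ over those sets. Summing over $S$ gives $\mathcal N(p)\le L(P)$. ■

### 5.2 A Matching Bound for Every Tree

WHAT'S KNOWN. For a single AND of equal costs, the dependence on the error is known from [BCWZ] and [HV]. Our bound for $W$ adapts the spectral sensitivity method of Aaronson, Ben-David, Kothari, Rao and Tal [ABKRT]. Our bound for $K_t$ uses the grouping argument of [Mo].

THE LOWER BOUND.

**Theorem 5.3** *For every shape with $m\ge2$ leaves, all integers $k_v\ge0$ and all $0\le\epsilon\le1/3$,*

$$\ln L_\epsilon(T^*)=\Theta\big(\ln m+W(T^*)+K_t(T^*)\big),\qquad t=\lceil\ln(1/\epsilon)\rceil.$$

The upper bound is Theorem 4.6. The case $\epsilon=0$ follows from Proposition 5.1, (1) and $W\le D$. For $\epsilon>0$, fix an optimal $p$ in Lemma 5.2 and put $\ell=\max(1,\ln\mathcal N(p))$. We treat the three terms in turn.

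THE NUMBER OF LEAVES.

**Lemma 5.4** $\mathcal N(p)\ge2m/3$.

**Proof:** Fix the internal variables so that the leaf $l$ is reached. Then $f=y_l$, so the coefficient of $y_l$ in the restriction of $p$ is at least $2/3$. This coefficient is a signed sum of those $p_S$ for which $l$ is the only leaf in $S$. Now sum over $l$. ■

THE TERM $W$.

**Lemma 5.5** $W\le4e\,\ell$.

**Proof:** Let $B$ be the matrix with rows indexed by $f^{-1}(-1)$ and columns by $f^{-1}(1)$. Its $(y,y')$ entry is $c_v$ if $y$ and $y'$ differ only at $v$, and $0$ otherwise. Let $\lambda$ be its operator norm.

We first show by induction that $\lambda\ge W/2$. This is clear for a leaf. Otherwise, let subtree $i\in\{0,1\}$ have function $f_i$, matrix $B_i$ and norm $\lambda_i$. Choose nonnegative unit vectors $\phi_i^\pm$, supported on $f_i^{-1}(\pm1)$, with $\langle\phi_i^-,B_i\phi_i^+\rangle=\lambda_i$. Let $e_i$ be the basis vector for the value of the root variable that selects subtree $i$. For a unit vector $(r_0,r_1)$ put

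$$\phi^+=r_0\,e_0\otimes\phi_0^+\otimes\phi_1^++r_1\,e_1\otimes\phi_0^-\otimes\phi_1^+,$$

$$\phi^-=r_0\,e_0\otimes\phi_0^-\otimes\phi_1^++r_1\,e_1\otimes\phi_0^-\otimes\phi_1^-.$$

These are unit vectors supported on $f^{-1}(1)$ and $f^{-1}(-1)$ respectively. If the root has cost $c$, then

$$\langle\phi^-,B\phi^+\rangle=\lambda_0r_0^2+c\,r_0r_1+\lambda_1r_1^2.$$

The maximum over $(r_0,r_1)$ is the larger eigenvalue of $\begin{pmatrix}\lambda_0&c/2\\c/2&\lambda_1\end{pmatrix}$. By induction this is at least $W/2$.

Next we bound $\lambda$ from above. Let $X_v$ be the operator that flips $y_v$, let $Z_v$ be multiplication by $y_v$, and let $J=\frac12\sum_vc_vX_v$. Regard $p$ as a multiplication operator, and set

$$Q(z)=e^{izJ}\,p\,e^{-izJ}.$$

For real $z$ we have $\|Q(z)\|\le4/3$. Since $X_v$ and $Z_v$ anticommute,

$$e^{izJ}Z_ve^{-izJ}=e^{izc_vX_v}Z_v,$$

and this has norm $e^{c_v|\operatorname{Im}z|}$. So $\|Q(z)\|\le\mathcal N(p)\le e^\ell$ when $|\operatorname{Im}z|\le1$.

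The three lines theorem gives $\|Q(z)\|\le\frac43e^{\ell|\operatorname{Im}z|}$ in this region. Cauchy's estimate on the circle $|z|=1/\ell$ then gives

$$\|Jp-pJ\|=\|Q'(0)\|\le\tfrac43e\,\ell.$$

If $f(y)=-1$ and $f(y')=1$, the $(y,y')$ entry of $Jp-pJ$ is $J_{yy'}(p(y')-p(y))$, which is at least $\frac23B_{yy'}$. Hence $\frac23\lambda\le\frac43e\ell$, and $W\le2\lambda\le4e\ell$. ■

THE TERM $K_t$.

**Lemma 5.6** *If $j\ge1$ is an integer and $4\epsilon\le e^{-3j}$, then $K_j\le6\ell+24j$.*

**Proof:** We may assume $K_j>0$. Take a path and a partition $B_1,\dots,B_j$ attaining $K_j$. Set the leaf of the path to $+1$ and all other leaves to $-1$. Fix the internal variables off the path arbitrarily. Change signs so that the path is followed exactly when all its variables equal $+1$.

Then $(1+p)/2$ becomes a multilinear polynomial $q$ with $\mathcal N(q)\le e^\ell$. It is within $\epsilon/2$ of $\prod_v(1+y_v)/2$, where $v$ ranges over the internal nodes of the path. By multilinearity this remains true for all $y_v\in[-1,1]$.

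Substitute $y_v=\cos(c_vx)$ with $x$ real. The product becomes

$$\prod_v\cos^2(c_vx/2)=\mathbf E\,e^{iYx},\qquad Y=\tfrac12\sum_vc_v(\sigma_v+\sigma'_v),$$

where the $\sigma_v,\sigma'_v$ are independent uniform signs. The polynomial $q$ becomes a finite sum $\sum_\omega q_\omega e^{i\omega x}$. A monomial on $S$ is an average of exponentials with $|\omega|\le c(S)$, so $\sum_\omega|q_\omega|e^{|\omega|}\le e^\ell$.

Let $\Omega=K_j/6$. Let $\mathcal F_\Omega$ be the Fejér probability measure on $\mathbf R$, whose Fourier transform is $\max(0,1-|\omega|/\Omega)$. The signed measure

$$\nu=\delta_0-2\mathcal F_{2\Omega}+\mathcal F_\Omega$$

has total variation at most $4$. Its transform takes values in $[0,1]$, vanishes for $|\omega|\le\Omega$, and equals $1$ for $|\omega|\ge2\Omega$. Integrating our two functions of $x$ against $\nu$ gives

$$\Pr[Y\ge2\Omega]\le2\epsilon+e^{\ell-\Omega}.$$

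By the Paley–Zygmund inequality and symmetry, a weighted sum of independent signs is at least half its standard deviation with probability at least $3/32>e^{-3}$. The part of $Y$ that comes from $B_i$ has variance $\frac12\sum_{v\in B_i}c_v^2$. These parts are independent, so

$$\Pr[Y\ge2\Omega]\ge\Pr\big[Y\ge K_j/(2\sqrt2)\big]\ge e^{-3j}.$$

Thus $e^{\ell-\Omega}\ge\frac12e^{-3j}$, and $\Omega\le\ell+4j$. ■

PROOF OF THEOREM 5.3. By Lemma 5.4, $\mathcal N(p)\ge2m/3\ge4/3$. So both $\ln m$ and $\ell$ are $O(\ln\mathcal N(p))$. By Lemma 5.5, $W=O(\ell)$. It remains to show that $K_t=O(\ell)$.

If $t\le5$, then $K_t\le\sqrt5\,W$. Otherwise let $t'=\lfloor(t-3)/3\rfloor\ge1$. Then $t\le8t'$ and $4\epsilon\le e^{-3t'}$.

Put $K_0=0$, and let $j$ be the largest integer in $\{0,\dots,t'\}$ with $K_j\ge48j$. Then $K_j\le12\ell$, by Lemma 5.6 if $j\ge1$ and trivially if $j=0$.

If $j=t'$, then $K_t\le8K_j=O(\ell)$.

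If $j<t'$, then $K_{j+1}<48(j+1)$, and Lemma 4.1 gives $K_t\le D\le240K_{j+1}$. Here $K_{j+1}\le2K_j$ when $j\ge1$, and $K_{j+1}<48\le48\ell$ when $j=0$. Again $K_t=O(\ell)$. ■

## 6 Generalization: Other Nodes and Other Norms

### 6.1 Nodes of Small Approximate Norm

Theorem 4.6 assumes exact norms and bounds an approximate one. We now weaken the assumption, so that the nodes may have very large exact norm.

**Theorem 6.1** *At any set of internal nodes, replace the cost by a number $c_v\ge1$ such that $L_{1/3}(g_v)\le e^{c_v}$. Let $c^*$ be the largest of the replaced costs. Then for $0<\epsilon\le1/3$ and $t=\lceil\ln(1/\epsilon)\rceil$,*

$$L_\epsilon(T)\le M(T)\cdot e^{O(W+K_t+tc^*)},$$

*where $W$ and $K_t$ are computed from the new costs. In particular, $L_{1/3}(T)\le M(T)\,e^{O(W)}$.*

**Proof:** Let $g$ label one of these nodes. Composing its approximation with a fixed univariate polynomial gives $P$ with $|P-g|\le1/200$ and $B:=\max(1,L(P))\le e^{O(c_v)}$. Multiply the replaced costs by an absolute constant, so that the cost $c$ of the node satisfies $56B^2\le e^c$. This changes $W$, $K_t$ and $c^*$ by at most a constant factor. Take

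$$\theta=\min\big(t/(2K_t),\ 1/(2c^*)\big).$$

We construct a $c$-softening of $u=(1\pm g)/2$. We use the series for the sign function that Sherstov [Sh2] used to make polynomials robust. Let $\Delta=P^2-1$, let $\Xi$ be as in Lemma 4.4, and put

$$\gamma_z=P\cdot\big(1+\Delta\,\Xi(z)\big)^{-1/2},\qquad U_z=\Xi(z)\,\frac{1\pm\gamma_z}2.$$

By (3), $|\Xi|\le28$ on $\Sigma$. Also $|\Delta|\le0.0101$. So $|\Delta\Xi|<0.29$, and $U$ is a family. We have $\gamma_\theta=P/|P|=g$, so $U_\theta=u$.

On the disc $|\eta|\le28$, the derivative of $\eta\mapsto P(1+\Delta\eta)^{-1/2}$ has modulus at most $0.01$. Thus $|\gamma_z-g|\le0.01\,|1-\Xi(z)|$, and so $|U_z-u|\le2|1-\Xi(z)|$. By (3), this is the required bound on the imaginary axis.

When $\operatorname{Re}z=1$, (4) gives $L(\Delta\Xi)\le28B^2e^{-c}\le1/2$. The binomial series then gives $L(\gamma_z)\le\sqrt2B$, and hence $L(U_z)\le14$.

The induction (7) now goes through unchanged, with every replaced node falling under Case 2. In (8) we have $H_\theta\le\sqrt2K_t$ and $t/\theta\le2K_t+2tc^*$. The last assertion follows from $c^*\le K_1\le W$. ■

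### 6.2 Other Norms

Theorem 4.6 and Lemma 5.2 together produce one polynomial $p$ that serves for every labeling of a given shape. We may substitute into it functions measured in any submultiplicative norm.

**Corollary 6.2** *Let $\|\cdot\|$ be a norm on the real functions on a finite set, with $\|1\|=1$ and $\|fg\|\le\|f\|\,\|g\|$. Let $T$ have $m$ constant leaves and internal labels with $\|g_v\|\le2^{k_v}$, where the $k_v\ge0$ are integers. Put $c_v=k_v\ln2$, and let $\epsilon,t$ be as in Theorem 4.6. Then $T$ is pointwise within $\epsilon$ of a function of norm at most $m\,e^{O(W+K_t)}$.*

One example is the factorization norm $\gamma_2$ of matrices, for which the trees are communication protocols with oracle queries.

Another comes from the $q$-norms $L_q$ of [Be, §7], where $q$ is a product distribution. The multiplier norm $\|g\|=\max_{f\ne0}L_q(fg)/L_q(f)$ is submultiplicative and is at least $L_q(g)$. So the corollary gives an approximate counterpart to the bound sketched in [Be, §7.3].

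### 6.3 Norm versus Degree

Let $\deg_\epsilon(f)$ be the least degree of a polynomial that is pointwise within $\epsilon$ of $f$. When all costs tend to infinity, $\ln\mathcal N(p)$ measures degree.

**Corollary 6.3** *Let $f$ be a read-once tree of depth $k\ge1$, as in §5.1, and compute $W$ with all internal costs equal to $1$. Then for $0<\epsilon\le1/3$,*

$$\deg_\epsilon(f)=\Theta\Big(W+\min\big(k,\sqrt{k\ln(1/\epsilon)}\big)\Big).$$

**Proof:** With unit costs, $K_t=\Theta(\min(k,\sqrt{kt}))$. Write $V=W+K_t$. Now give every internal node the cost $\Gamma$, a large multiple of $\ln2$.

For the upper bound, take $p$ with error $\epsilon/2$ and $\mathcal N(p)\le m\,e^{C'\Gamma V}$, where $C'$ is absolute. The construction of §4.1 is linear in the leaf labels, so we may take each monomial of $p$ to contain exactly one leaf variable. The monomials with more than $C'V+1$ internal variables have coefficients of total absolute value at most $me^{-\Gamma}$. For large $\Gamma$, deleting them changes $p$ by at most $\epsilon/2$.

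For the lower bound, an approximation of degree $d$ has $\mathcal N(p)\le2^{2m}e^{\Gamma d}$. By Lemma 5.2 and Theorem 5.3, $2m\ln2+\Gamma d=\Omega(\Gamma V)$. Let $\Gamma\to\infty$. ■

PROBLEM. The lower bounds of §5 use inputs that are rare under the uniform distribution. Is every tree with $m$ leaves and nodes of norm at most $A$ within mean square error $1/10$, under that distribution, of a function of norm $\exp(\operatorname{polylog}(mA))$? We do not know this even when the nodes are ANDs of parities.

## A Appendix: Proof of the Facts about Costs

We prove Lemma 4.1. For a set $B$ of nodes write $\|B\|=(\sum_{v\in B}c_v^2)^{1/2}$.

**(1)** By (2), for $i=0,1$,

$$W^2-W_i^2=(W-W_i)(W+W_i)\ge(W-W_0)(W-W_1)=c^2.$$

Summing along a path gives $K_1\le W$. The inequality $W\le\max(W_0,W_1)+c$ gives $W\le D$.

The bound $K_t\le D$ is immediate, and $K_t\le\sqrt t\,K_1$ follows from Cauchy–Schwarz. Since empty classes are allowed, $K_t$ is nondecreasing in $t$. Given a partition into $at$ classes, keep the $t$ classes of largest norm and merge the others into one of them. This shows $K_{at}\le aK_t$.

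**(2)** As $H_\theta$ is nondecreasing in $\theta$, we may take $\theta=t/(2K_t)$. Fix a path. Make each node of cost at least $1/\theta$ a class by itself, and call these classes closed. Gather the other nodes one at a time into classes, closing a class as soon as its norm reaches $1/\theta$. Each class formed in this second way has norm less than $\sqrt2/\theta$, and at most one is left open.

If there were at least $t$ closed classes, we would have $K_t\ge t/\theta=2K_t$, which is impossible. So there are at most $t$ classes in all, and their norms sum to at most $K_t$.

A class of the first kind contributes at most $\|B\|$ to $\sum_v\min(\theta c_v^2,c_v)$. A class of the second kind contributes at most $\theta\|B\|^2\le\sqrt2\,\|B\|$. Hence $H_\theta\le\sqrt2\,K_t$.

**(3)** If $K_t=0$, then $D=0$. Otherwise let $\theta=t/(2K_t)\ge1/(2\beta)$. Every nonzero cost exceeds $2/3$, so $\min(\theta c_v^2,c_v)\ge c_v/(3\beta)$. By part (2), $D\le3\sqrt2\,\beta K_t\le5\beta K_t$. ■
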